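\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cost}{cost}

\title{Tree MIONet: Polynomial-size approximation of diffusion operators with many inputs, and the sharp rank of MIONet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiple-input operator network (MIONet) encodes each input separately and merges the results by a low-rank tensor product. The low rank is meant to keep the network small when the number $n$ of inputs is large. We determine how far this succeeds for the diffusion equation in dimension at least two. The inputs are the conductivities on the $n$ cells of a grid, and they are arbitrary measurable functions between two positive constants. For $\exp(-n^c)\le\epsilon\le c$, the smallest rank $p$ that gives uniform error $\epsilon$ satisfies $\log p\asymp\log n+\log(1/\epsilon)\log\log n$. The rank is therefore $n^{1+o(1)}$ at fixed accuracy, but it is not bounded by any polynomial in $n$ and $1/\epsilon$. We then prove that merging the branches along a tree of neighboring cells reduces the rank to $(n/\epsilon)^{O(1)}$. No smoothness, compactness, or decay of the inputs is assumed. For constant inputs, the results show that the thermal block problem on a grid has uniform approximations of polynomial size in the hierarchical Tucker format, and has none in the canonical format or by sparse polynomials.
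\end{abstract}

\section{Introduction}

Neural operators, such as DeepONet \cite{deeponet} and the Fourier neural operator \cite{fno}, are trained to reproduce the map from the data of a partial differential equation (PDE) to its solution. For PDEs with several data, possibly defined on different domains, Jin, Meng, and Lu \cite{mionet} introduced MIONet, which has one branch net for each input. They proved that it approximates every continuous operator on a product of compact sets. Their construction uses a tensor whose size is exponential in the number $n$ of inputs. Their default architecture is therefore a low-rank version, in which the branch outputs are multiplied entrywise and summed. How large its rank must be for an actual PDE with many inputs was left open.

Quantitative results have since been obtained for general classes of operators with several inputs \cite{weihs,yang}. For holomorphic operators, algebraic rates are known when the parameters have decreasing influence \cite{cds}, or when the input set has decaying Kolmogorov widths \cite{cd,lizhang}. However, these assumptions give no useful control of the dependence on $n$ when all inputs are equally important.

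The standard example of equally important inputs is the thermal block problem, a diffusion equation whose conductivity takes an independent constant value on each of $n$ subdomains. Truncating the Taylor series gives error $\epsilon$ with $n^{O(\log(1/\epsilon))}$ terms. Bachmayr and Cohen \cite{bc} obtained better bounds for separating the space variable from all the parameters together. Hierarchical tensor formats, which also separate the parameters from one another, perform well in computations \cite{kt,bcd,by}, and Bachmayr, Cohen, and Dahmen \cite{bcd} asked which format is best suited to a given parametric problem. The general theory of Kressner and Uschmajew \cite{ku} gives ranks $R^{O(\log(1/\epsilon))}$, where $R$ is the rank of the differential operator across a cut. Here $R$ grows with $n$, so this bound is again not polynomial. Hierarchical matrices apply to rough coefficients \cite{bh}, but they compress the inverse for one fixed coefficient.

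In this work, we settle the question of polynomial size for the diffusion equation on a grid of $n$ cells, with an arbitrary measurable conductivity on each cell. The error is uniform over all inputs, as in \cite{mionet}. We show that the optimal rank $p$ of MIONet satisfies
\[
\max\left\{cn,\ (\log n)^{c\log(1/\epsilon)}\right\}\le p\le n\,(\log n)^{C\log(1/\epsilon)},
\]
and that rank $(n/\epsilon)^C$ suffices if the branches are merged along the dyadic tree of the grid. A gap between these two tensor formats was known for generic tensors \cite{css}. Here it occurs for the solution operator of a basic PDE.

We use several classical tools: the multilevel frame of Bramble, Pasciak, and Xu \cite{bpx}, rank estimates along a Richardson iteration as in \cite{ku}, Maurey's sampling argument \cite{pisier}, weak-contrast expansions for composites \cite{milton,tartar}, and the duality method for approximate rank \cite{ls}. Two constructions are new. The first truncates the iteration at all interfaces of the tree at once, while keeping the cancellations between scales. The second is a medium in which two groups of cells form moir\'e patterns that act as resistors in series.

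Section \ref{sec:theory} states the theorems and the lemmas behind them. Section \ref{sec:method} discusses their meaning for network design, and Section \ref{sec:conclusions} concludes. The proofs are given in Appendix \ref{app:proofs}.

\section{Approximation theory}
\label{sec:theory}

We fix a dimension $d\ge2$ and a contrast $\kappa>1$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\kappa$ and may change from line to line. Logarithms are in base 2, and distances to sets are measured in the maximum norm. A dyadic cube of level $k$ has side $2^{-k}$.

\subsection{A diffusion operator with many inputs}

Let $D=(0,1)^d$ and $\Gamma=\{x\in\partial D:x_1\in\{0,1\}\}$. Let $V$ be the space of $H^1(D)$ functions that vanish on $\Gamma$, with norm $\norm{\nabla u}_{L^2}$. We divide $D$ into the $n=2^{dL}$ dyadic cubes $Q_1,\dots,Q_n$ of level $L\ge1$, called cells. The input sets are
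\[
K_0=\{f:\norm{f}_{L^2(D)}\le1\},\qquad K_i=\{v\in L^\infty(Q_i):\kappa^{-1}\le v\le\kappa\},\quad 1\le i\le n.
\]
Given $v_i\in K_i$, let $a$ be the function equal to $v_i$ on $Q_i$. We study the operator $\G(f,v_1,\dots,v_n)=u$, where $u\in V$ solves
\begin{equation}\label{eq:pde}
\int_D a\nabla u\cdot\nabla\phi=\int_D f\phi\qquad\text{for all }\phi\in V.
\end{equation}
The error of an approximation $\tilde\G$ is the supremum of $\|\G-\tilde\G\|_{L^2(D)}$ over $K_0\times\cdots\times K_n$. The sets $K_i$ are not compact, so even the existence of approximations does not follow from \cite{mionet}.

\subsection{Two ways of merging the branches}

\begin{definition}[MIONet \cite{mionet}]
A MIONet of rank $p$ is a map
\begin{equation}\label{eq:flat}
\tilde\G(f,v_1,\dots,v_n)=\sum_{k=1}^p g_k^0(f)\,g_k^1(v_1)\cdots g_k^n(v_n)\,u_k,
\end{equation}
with continuous branch functions $g_k^i:K_i\to\R$ and trunk functions $u_k\in L^2(D)$. We write $p_n(\epsilon)$ for the smallest rank that gives error at most $\epsilon$.
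\end{definition}

\begin{definition}[Tree MIONet]
A tree MIONet of rank $r$ has a continuous branch $\mathbf g_{Q_i}:K_i\to\R^r$ for each cell, and a multilinear map $W_R:(\R^r)^{2^d}\to\R^r$ for each dyadic cube $R$ of level less than $L$. If $R_1,\dots,R_{2^d}$ are the children of $R$, we put $\mathbf g_R=W_R\langle\mathbf g_{R_1},\dots,\mathbf g_{R_{2^d}}\rangle$. The output is
\begin{equation}\label{eq:tree}
\tilde\G(f,v_1,\dots,v_n)=\sum_{k=1}^r g_k^0(f)\,(\mathbf g_D)_k\,u_k,
\end{equation}
with $g_k^0$ and $u_k$ as above. We write $r_n(\epsilon)$ for the smallest rank that gives error at most $\epsilon$.
\end{definition}

Eq.~\eqref{eq:flat} is the canonical tensor format, and Eq.~\eqref{eq:tree} is the hierarchical Tucker format \cite{hk,grasedyck} on the dyadic tree. The maps $W_R$ have at most $nr^{2^d+1}$ entries in total.

\subsection{Main theorems: Ranks for many inputs}

\begin{theorem}[Polynomial rank for trees]\label{thm:tree}
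For all $n=2^{dL}$ and $0<\epsilon\le1/2$,
\[
r_n(\epsilon)\le(n/\epsilon)^C.
\]
\end{theorem}

\begin{theorem}[Sharp rank of MIONet]\label{thm:flat}
\leavevmode
\begin{enumerate}[(i)]
\item For all $n=2^{dL}$ and $0<\epsilon\le1/2$,
\[
p_n(\epsilon)\le n\,(\log n)^{C\log(1/\epsilon)}.
\]
\item If $n\ge C$ and $\exp(-n^{1/(5d)})\le\epsilon\le c$, then
\[
p_n(\epsilon)\ge\max\left\{cn,\ (\log n)^{c\log(1/\epsilon)}\right\}.
\]
This holds even if $f=\mathbf 1_{\{x_1<1/4\}}$ is fixed, all the $v_i$ are constants, and the branch functions are allowed to be discontinuous.
\end{enumerate}
\end{theorem}

In the range of part (ii), we thus have
\begin{equation}\label{eq:sharp}
\log p_n(\epsilon)\asymp\log n+\log(1/\epsilon)\log\log n.
\end{equation}
For example, $p_n(1/n)=n^{\Theta(\log\log n)}$, whereas $r_n(1/n)=n^{O(1)}$. For constant inputs, the same conclusions hold in the energy norm.

\begin{corollary}[Thermal block problem]\label{cor:block}
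Restrict each $v_i$ to constants in $[\kappa^{-1},\kappa]$, and measure the error in $V$. Then Theorem \ref{thm:tree} and Eq.~\eqref{eq:sharp} remain true. Eq.~\eqref{eq:sharp} also holds for the smallest number of monomials in a polynomial approximation $\sum_\nu v^\nu B_\nu f$ with linear operators $B_\nu:L^2(D)\to V$.
\end{corollary}

\subsection{Detailed analysis of the upper bounds}

A \emph{label} $\lambda$ consists of a level $|\lambda|=k\ge1$ and a node of $2^{-k}\Z^d$ in $\overline D\setminus\Gamma$. Let $\phi_\lambda$ be the piecewise multilinear hat function of this node on the grid of level $k$, multiplied by $2^{k(d/2-1)}$. It is supported on the cubes of level $k$ that touch the node, and $|\nabla\phi_\lambda|\le C2^{dk/2}$. We use the classical stability theorem for this system.

\begin{property}[Multilevel frame \cite{bpx,dk,oswald}]\label{pro:frame}
The map $E\mathbf c=\sum_\lambda c_\lambda\phi_\lambda$ is a bounded linear operator from $\ell^2$ onto $V$. Equivalently, $\norm{E^*F}_{\ell^2}\asymp\norm{F}_{V'}$ for $F\in V'$.
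\end{property}

The stiffness matrix $A=A(a)$ has entries $A_{\lambda\mu}=\int_D a\nabla\phi_\lambda\cdot\nabla\phi_\mu$, and its norm on $\ell^2$ is at most $C$.

\begin{lemma}[Reduction to matrix entries]\label{lem:reduce}
For $0<\epsilon\le1/2$ there are integers $m,J$ with $\log(1/\epsilon)\le m\le J\le C\log(1/\epsilon)$, and numbers $|b_j|\le C^m$, such that for all inputs
\begin{equation}\label{eq:reduce}
\Big\|u-\sum_{j=0}^m\sum_{|\lambda|,|\mu|\le J}b_j\,(A^j)_{\lambda\mu}\Big(\int_D f\phi_\mu\Big)\phi_\lambda\Big\|_{L^2}\le\frac\epsilon2.
\end{equation}
For constant $v_i$, the same holds in the norm of $V$, with $m\le C\log(1/\epsilon)$ and $m\le J\le L+C\log(1/\epsilon)$.
\end{lemma}

The sum has at most $C^J$ terms. It therefore suffices to approximate each entry $\Phi(a)=(A^j)_{\lambda\mu}$ with $j\ge1$ to within $2\eta$, where $\eta=2^{-C_0J}$ and $C_0$ is a large constant. We fix one such entry.

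A \emph{path} is a sequence $\gamma=(\lambda_0,y_1,\lambda_1,\dots,y_j,\lambda_j)$ with $\lambda_0=\lambda$, $\lambda_j=\mu$, and $y_i\in\supp\phi_{\lambda_{i-1}}\cap\supp\phi_{\lambda_i}$. We ignore the null set of points with a dyadic rational coordinate. Then
\[
\Phi(a)=\int\omega(\gamma)\,d\gamma,\qquad\omega(\gamma)=\prod_{i=1}^j a(y_i)\,\nabla\phi_{\lambda_{i-1}}(y_i)\cdot\nabla\phi_{\lambda_i}(y_i).
\]
Here $\int d\gamma$ means that we integrate over the points, sum over the intermediate labels $\lambda_1,\dots,\lambda_{j-1}$ of level at most $J'$, and let $J'\to\infty$.

We charge a path whenever one of its points is much closer to an interface than the scale of an adjacent label. For a nonempty finite union $\Sigma$ of closed faces of dyadic cubes and an integer $q\ge1$, put
\begin{equation}\label{eq:psi}
\psi_{\Sigma,q}(x,k)=\#\{h\in\Z:\ h>\max(k,q),\ \dist(x,\Sigma)<2^{-h}\}.
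\end{equation}
We need two instances of this definition.
\begin{itemize}
\item A \emph{separator} is a pair $\sigma=(Q,H)$, where $Q$ is a dyadic cube of some level $q-1<L$, and $H$ is one of the $d$ coordinate hyperplanes that bisect $Q$. We put $\psi_\sigma=\mathbf 1_Q\,\psi_{H\cap\overline D,q}$. There are at most $dn$ separators.
\item We put $\psi_*=\psi_{\Sigma_*,L}$, where $\Sigma_*$ is the union of all faces shared by two cells.
\end{itemize}
Each of these functions defines a cost, which carries the same subscript:
\[
\cost(\gamma)=\sum_{i=1}^j\big(\psi(y_i,|\lambda_{i-1}|)+\psi(y_i,|\lambda_i|)\big).
\]
The key estimate is that exponential weights in the costs preserve the upper frame bound.

\begin{lemma}[Weighted frames]\label{lem:weight}
Let $S$ be a set of $s\ge1$ separators, and let $z_\sigma$ be complex numbers with $|z_\sigma|\le2^{1/8}$. Then the operator
\[
T_z\mathbf c=\sum_\lambda c_\lambda\,\nabla\phi_\lambda\prod_{\sigma\in S}z_\sigma^{\psi_\sigma(\cdot,|\lambda|)}
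\]
has norm at most $C^s$ from $\ell^2$ to $L^2(D)^d$. With the single weight $z^{\psi_*(\cdot,|\lambda|)}$ instead, where $|z|\le2^{1/8}$, the norm is at most $C\sqrt L$.
\end{lemma}

The first bound does not depend on $L$. The factor $\sqrt L$ in the second bound produces the $\log\log n$ in Eq.~\eqref{eq:sharp}.

\begin{lemma}[Truncation]\label{lem:trunc}
The functions
\[
\Phi^{\rm tree}=\int\omega(\gamma)\prod_\sigma\mathbf 1[\cost_\sigma(\gamma)\le M]\,d\gamma,\qquad
\Phi^{\rm flat}=\int\omega(\gamma)\,\mathbf 1[\cost_*(\gamma)\le M]\,d\gamma
\]
are continuous polynomials in $a\in L^\infty(D)$, where the product runs over all separators. For all inputs, $|\Phi-\Phi^{\rm tree}|\le\eta$ if $M\ge C(J+L)$, and $|\Phi-\Phi^{\rm flat}|\le\eta$ if $M\ge C(J+m\log(2L))$.
\end{lemma}

Finally, a path of small cost can meet an interface in only a few ways.

\begin{lemma}[Counting]\label{lem:count}
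Let $\Sigma,q$ be as in Eq.~\eqref{eq:psi}, and let $M\ge J$. For each path, list the intermediate labels that have level greater than $q$ and a node on $\Sigma$. Record their positions in the path, their levels, and their nodes modulo $2^{-q}\Z^d$. Then the paths with $\cost_{\Sigma,q}\le M$ produce at most $C^M$ different lists.
\end{lemma}

\subsection{Detailed analysis of the lower bounds}

Suppose that the input on each cell depends either only on a variable $\alpha$ or only on a variable $\beta$. If we fix $f$ and apply a linear functional to Eq.~\eqref{eq:flat}, we obtain a matrix indexed by $(\alpha,\beta)$ of rank at most $p$. We take
\[
f=\mathbf 1_{\{x_1<1/4\}},\qquad\Lambda(u)=512\int_{\{x_1>3/4\}}u,
\]
so that $|\Lambda(u)|\le256\norm{u}_{L^2}$.

We first build one resistor. Let $\Omega=(0,\ell)\times(0,1)$, with $\ell\ge8$, be tiled by square pixels of side $\delta$. Let $\chi(x_2)$ be the indicator of every second row of pixels. Write $\av{\cdot}$ for the mean over $\Omega$ and $e$ for the first coordinate vector. Fix a nonzero $\rho_0\in C_c^\infty((3/8,5/8)^2)$ with $0\le\rho_0\le1$, and put $\rho(x)=\rho_0(x_1/\ell,x_2)$.

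Let $K$ be a power of two with $\delta\le K^{-3}$. For $\alpha\in\{0,\dots,2K-1\}^2$ and $\beta\in\{0,\dots,K-1\}^2$, put
\begin{equation}\label{eq:moire}
w=\rho\,\big(\chi\cos(\xi\cdot x)+(1-\chi)\cos(\xi'\cdot x)\big),\qquad\xi=K^2e+\alpha,\quad\xi'=K^2e+\beta.
\end{equation}
Let $a_{\alpha\beta}$ equal, on each pixel, the average of $1+tw$ over that pixel. Here $0<t\le\min(1/2,1-\kappa^{-1})$. We define the resistance $\res(\alpha,\beta)\in[2/3,2]$ by
\begin{equation}\label{eq:res}
\frac1{\res(\alpha,\beta)}=\min\left\{\av{a_{\alpha\beta}|e+\nabla v|^2}:\ v\in H^1(\Omega),\ v=0\text{ at }x_1=0,\ell\right\}.
\end{equation}
The two waves in Eq.~\eqref{eq:moire} form fringes with wave vector $\alpha-\beta$. The resistance detects the direction of these fringes, which leads to the following lemma. We pair matrices entrywise.

\begin{lemma}[One resistor]\label{lem:resistor}
There are constants $t,c_0\in(0,1)$ such that, for all $K\ge C$, some matrix $\Psi=(\Psi(\alpha,\beta))$ satisfies
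\[
\sum\Psi=0,\qquad\sum|\Psi|\le1,\qquad\langle\Psi,\res\rangle\ge c_0,\qquad\norm{\Psi}_{\rm op}\le\frac C{K^2\log K}.
\]
\end{lemma}

Next we place $s$ resistors in series. Let $N=2^L$ be large, let $b=2^{-\lfloor L/2\rfloor}$, and let $s$ be a power of two with $2\le s\le N^{1/4}$. Cut $(1/4,3/4)\times(0,b)$ into $s$ consecutive blocks of length $1/(2s)$. Each block is a scaled copy of $\Omega$ with $\ell=1/(2sb)\ge N^{1/4}/4$, and its cells become pixels of side $\delta\le N^{-1/2}$. Let $K$ be the largest power of two with $K\le N^{1/6}$.

We use the coefficient $a_{\alpha^i\beta^i}$ on the $i$th block, and $a=1$ on the rest of the channel $(0,1)\times(0,b)$. We extend $a$ to $D$ by successive reflections in $x_2$, and independently of $x_3,\dots,x_d$.

\begin{lemma}[Series law]\label{lem:series}
For this coefficient,
\[
\Big|\Lambda(u)-\Big(1+\frac1s\sum_{i=1}^s\res(\alpha^i,\beta^i)\Big)^{-1}\Big|\le C\exp(-cN^{1/4}).
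\]
\end{lemma}

The reciprocal couples all $s$ resistors. As a result, the factor $\log K$ of Lemma \ref{lem:resistor} is raised to the power $s$, while the signal decreases only like $c^s$.

\section{Consequences for operator regression}
\label{sec:method}

\paragraph{MIONet.}
At every fixed small accuracy, the optimal rank lies between $cn$ and $n$ times a power of $\log n$. In this regime, the low-rank design of \cite{mionet} removes the exponential dependence on $n$. When the accuracy increases with $n$, the rank can be superpolynomial. Larger branch or trunk nets cannot help, because the lower bound allows arbitrary branch and trunk functions.

\paragraph{Tree MIONet.}
Polynomial rank is recovered by changing only the merging layer. The geometry of the tree matters. Our lower bound uses just one division of the cells into two interlaced groups, so it also applies to every tree in which one of these groups is a node.

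\paragraph{Branches and trunks.}
In both upper bounds, the trunk functions are multiples of hat functions, and the branch for $f$ is linear. The other branches are polynomials of degree $O(\log(1/\epsilon))$. For constant inputs these polynomials are univariate, so the entire tree network has $(n/\epsilon)^C$ parameters. For general measurable inputs, we bound the ranks and make no claim about the cost of evaluating a branch.

\section{Conclusions}
\label{sec:conclusions}

We have determined, up to constants in the exponent, the rank that MIONet needs for the diffusion equation with $n$ coefficient inputs on a grid. The exponent of $1/\epsilon$ grows like $\log\log n$, and it becomes bounded when the branches are merged along the dyadic tree. These results concern approximation. It remains open whether training finds networks of this size, and what the best exponent in Theorem \ref{thm:tree} is as a function of the contrast.

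\appendix

\section{Proofs}
\label{app:proofs}

\paragraph{Proof of Lemma \ref{lem:reduce}.}
Let $\mathcal L_a:V\to V'$ be the operator in Eq.~\eqref{eq:pde}, so that $A=E^*\mathcal L_aE$. The operator $B=EE^*\mathcal L_a$ is self-adjoint in the energy inner product of $a$. By Property \ref{pro:frame}, its spectrum lies in $[c,C]$. Hence, for a small constant $\tau>0$, the series
\[
u=\tau\sum_{i\ge0}(I-\tau B)^iEE^*f
\]
converges in $V$ at a geometric rate that is uniform in the inputs. We stop at $i=m\asymp\log(1/\epsilon)$, with error at most $\epsilon/4$. Since $B^jEE^*=EA^jE^*$, the partial sum is $\sum_{j\le m}b_jEA^jE^*f$ with $|b_j|\le C^m$.

Let $\Pi_J$ be the restriction to levels at most $J$. If $\mathbf c$ is supported on level $k$, then $\norm{E\mathbf c}_{L^2}\le C2^{-k}\norm{\mathbf c}$. Thus $E(I-\Pi_J):\ell^2\to L^2$ and its adjoint have norm at most $C2^{-J}$. Replacing each $A^j$ by $\Pi_JA^j\Pi_J$ changes the sum by at most $C^m2^{-J}$ in $L^2$. Taking $J$ to be a large multiple of $m$ proves Eq.~\eqref{eq:reduce}.

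Now let the $v_i$ be constants. Suppose that $\mathbf c$ is supported on levels at most $k$, where $k\ge L$, and let $|\lambda|=l>k$. On each cube of level $k$, the coefficient $a$ is constant and $E\mathbf c$ is multilinear, hence harmonic. So $(A\mathbf c)_\lambda=0$ unless the node of $\lambda$ lies on the boundary of such a cube. There are at most $C2^{(d-1)(l-k)}$ such nodes per cube. For each of them, $|(A\mathbf c)_\lambda|$ is at most $C2^{-d(l-k)/2}$ times the $L^2$ norm of $\nabla E\mathbf c$ on the adjacent cubes of level $k$. The part of $A\mathbf c$ on level $l$ therefore has norm at most $C2^{-(l-k)/2}\norm{\mathbf c}$.

Let $\mathcal D$ be the diagonal matrix with entries $2^{(|\lambda|-L)_+/4}$. Group the labels by level, with all levels up to $L$ in one block of index $L$. The block $(l,k)$ of $\mathcal DA\mathcal D^{-1}$ then has norm at most $C2^{-|l-k|/4}$, so this operator is bounded. Since $\norm{\mathcal DE^*f}\le C$, we obtain $\norm{(I-\Pi_J)A^jE^*f}\le C^m2^{-(J-L)/4}$. Together with $\norm{(I-\Pi_J)E^*f}\le C2^{-J}$, this gives the estimate in $V$ for $J=L+Cm$. \qed

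\paragraph{Proof of Lemma \ref{lem:weight}.}
Put $w_k=2^{\frac18\sum_{\sigma\in S}\psi_\sigma(\cdot,k)}$. We first show that the mean of $w_k^4$ over every dyadic cube $I$ of level $k$ is at most $4^s$.

Separators with the same hyperplane $H$ have disjoint cubes of the same level $q_H-1$. Hence $\sum_{\sigma\in S}\psi_\sigma\le\sum_H\psi_H$, where $\psi_H=\psi_{H\cap\overline D,q_H}$ and $H$ runs over at most $s$ distinct hyperplanes. Let $x$ be uniformly distributed in $I$, and let $H$ be normal to the $\nu$th axis. For $h>q_H$, the condition $\dist(x,H)<2^{-h}$ says that the dyadic interval of level $h$ containing $x_\nu$ has an endpoint at $H$. Only one endpoint of this interval lies on the grid of level $h-1$. So each pair $(\nu,h)$ is counted for at most one $H$. Moreover, given the earlier binary digits of $x_\nu$, the condition allows at most one value of the $h$th digit.

The event that $\psi_H(x,k)=t_H$ for all $H$ is therefore either empty, or it prescribes $\sum_Ht_H$ distinct digits beyond the $k$th. Its probability is at most $2^{-\sum_Ht_H}$. The mean of $w_k^4$ is thus at most $(\sum_{t\ge0}2^{-t/2})^s\le4^s$.

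For finitely supported $\mathbf c$, put $F_k=2^{dk/2}\sum_{|\lambda|=k}|c_\lambda|\mathbf 1_{\supp\phi_\lambda}$. This function is constant on cubes of level $k$, and $\sum_k\norm{F_k}^2\le C\norm{\mathbf c}^2$. If a set $\Delta$ fills at most a fraction $\theta$ of each cube of level $k$, the Cauchy--Schwarz inequality on each cube gives
\begin{equation}\label{eq:fraction}
\norm{F_kw_k\mathbf 1_\Delta}\le C^s\theta^{1/4}\norm{F_k}.
\end{equation}
Let $\Delta_{\sigma,k}=\{\psi_\sigma(\cdot,k)>0\}$. The weight at level $k$ equals 1 outside these sets, so
\[
|T_z\mathbf c-\nabla E\mathbf c|\le C\sum_{\sigma\in S}\sum_kG_{\sigma,k},\qquad G_{\sigma,k}=F_kw_k\mathbf 1_{\Delta_{\sigma,k}}.
\]
Fix $\sigma=(Q,H)$ and write $q=q_H$. For $q\le k\le l$, the hyperplane $H$ belongs to the grid of level $k$, and $\Delta_{\sigma,l}$ fills at most a fraction $C2^{k-l}$ of each cube of level $k$. By Eq.~\eqref{eq:fraction},
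\[
\langle G_{\sigma,k},G_{\sigma,l}\rangle\le\norm{F_kw_k\mathbf 1_{\Delta_{\sigma,l}}}\norm{F_lw_l}\le C^s2^{(k-l)/4}\norm{F_k}\norm{F_l}.
\]
Hence $\|\sum_{k\ge q}G_{\sigma,k}\|\le C^s\norm{\mathbf c}$. For $k<q$, the set $\Delta_{\sigma,k}$ lies in a slab of width $2^{-q}$, so $\norm{G_{\sigma,k}}\le C^s2^{(k-q)/4}\norm{F_k}$. Summing over $k$ and $\sigma$, and using Property \ref{pro:frame} for $\nabla E\mathbf c$, proves the first claim.

For $\psi_*$, the set $\{\psi_*(\cdot,k)\ge t\}$ fills at most a fraction $2d\,2^{-t}$ of each cube of level $k$. So Eq.~\eqref{eq:fraction} holds with $s=1$ and $w_k=2^{\psi_*(\cdot,k)/8}$. The levels $k\ge L$ are treated as above. The other levels contribute at most $C\sum_{k<L}\norm{F_k}\le C\sqrt L\norm{\mathbf c}$. \qed

\paragraph{Proof of Lemma \ref{lem:trunc}.}
We first keep the cutoff $J'\ge J$ finite. For a set $S$ of $s\ge1$ separators,
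\begin{equation}\label{eq:generating}
\int\omega(\gamma)\prod_{\sigma\in S}z_\sigma^{\cost_\sigma(\gamma)}\,d\gamma=\big((\Pi_{J'}T_z^{\top}aT_z\Pi_{J'})^j\big)_{\lambda\mu},
\end{equation}
where $\top$ denotes the transpose without conjugation. Since $w_k\in L^4$, the left side is an absolutely convergent power series for $|z_\sigma|\le2^{1/8}$. By Lemma \ref{lem:weight}, it is bounded there by $C_1^{sm}$ for a constant $C_1$. Cauchy's estimate bounds the coefficient of $\prod z_\sigma^{t_\sigma}$ by $C_1^{sm}2^{-\sum t_\sigma/8}$. Summing over all $t_\sigma>M$ gives
\[
\Big|\int\omega(\gamma)\prod_{\sigma\in S}\mathbf 1[\cost_\sigma(\gamma)>M]\,d\gamma\Big|\le\big(13\,C_1^m2^{-M/8}\big)^s.
\]
By inclusion--exclusion over all nonempty $S$,
\[
|\Phi-\Phi^{\rm tree}|\le\big(1+13\,C_1^m2^{-M/8}\big)^{dn}-1.
\]
This is at most $\eta$ when $M\ge C(J+L)$. The same argument with one variable gives $|\Phi-\Phi^{\rm flat}|\le13(CL)^m2^{-M/8}$, which is at most $\eta$ for the stated $M$.

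These bounds do not depend on $J'$. Both truncated functions are finite sums of Taylor coefficients of a function of the form \eqref{eq:generating}; for $\Phi^{\rm tree}$ we take $S$ to be the set of all separators. As $J'\to\infty$, the projections $\Pi_{J'}$ converge strongly to $I$, so the right side converges boundedly to $((T_z^\top aT_z)^j)_{\lambda\mu}$. By Cauchy's formula, its Taylor coefficients converge to continuous homogeneous polynomials of degree $j$ in $a$. \qed

\paragraph{Proof of Lemma \ref{lem:count}.}
Write $\psi=\psi_{\Sigma,q}$ and $h(x)=q+\psi(x,q)$, so that $\psi(x,k)=(h(x)-\max(k,q))_+$. Consider the graph whose vertices are the dyadic cubes of level at least $q$, modulo $2^{-q}\Z^d$. Each cube is joined to its children and to the cubes of the same level that touch it. The degree is at most $2^d+3^d$, and there is a single vertex of level $q$, the root. Let $P_i$ be the class of the cube of level $h(y_i)$ that contains $y_i$.

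We claim that the graph distance from $P_i$ to $P_{i+1}$ is at most
\begin{equation}\label{eq:step}
\psi(y_i,|\lambda_i|)+\psi(y_{i+1},|\lambda_i|)+3.
\end{equation}
Put $h=h(y_i)$, $h'=h(y_{i+1})$, and $k=\max(|\lambda_i|,q)$. By symmetry assume $h\ge h'$, and let $l=\min(k,h')$. The ancestors of $P_i$ and $P_{i+1}$ at level $l$ are equal or adjacent. Indeed, either $l=q$, or $l\le|\lambda_i|$ and both points lie in $\supp\phi_{\lambda_i}$.

Next, $l\ge\min(h,k)-2$. This is clear if $\min(h,k)=q$. Otherwise $\dist(y_{i+1},\Sigma)<2^{-h}+2^{1-k}$, which gives $h'\ge\min(h,k)-2$. Therefore $h-l\le(h-k)_++2$ and $h'-l=(h'-k)_+$. This proves Eq.~\eqref{eq:step}.

The distance from the root to $P_1$ is at most $\psi(y_1,|\lambda_0|)+J$. Since $j\le J\le M$, some walk of length at most $5M$ starts at the root and visits $P_1,\dots,P_j$ in order. There are at most $C^M$ such walks with marked visiting times. The numbers $\psi(y_i,|\lambda_i|)$ have sum at most $M$, so they can be chosen in at most $2^{M+j}$ ways.

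If $\lambda_i$ is on the list, then $\dist(y_i,\Sigma)<2^{-|\lambda_i|}$. Hence $|\lambda_i|=h(y_i)-\psi(y_i,|\lambda_i|)$, and the node of $\lambda_i$ is a vertex of the ancestor of $P_i$ at this level. This leaves at most $(2^d+1)^j$ choices for the list. \qed

\paragraph{Proof of Theorem \ref{thm:tree}.}
Take an integer $M\asymp J+L$ as in Lemma \ref{lem:trunc}. Call a path admissible if all its separator costs are at most $M$. Fix a dyadic cube $R$ of level $q$, with $1\le q\le L$. We show that $\Phi^{\rm tree}$ is a sum of at most $C^M$ products of a function of $a|_R$ and a function of $a|_{D\setminus R}$. This property is expressed by the vanishing of minors, so it survives pointwise limits, and we may keep $J'$ finite.

Call a label fine if its level exceeds $q$, and coarse otherwise. Call a fine intermediate label $\lambda_i$ crossing if exactly one of $y_i,y_{i+1}$ lies in $R$.

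\emph{Step 1: crossing labels.} Let $\Sigma$ be the union of the closed faces of $R$ that are not contained in $\partial D$. Suppose that $h>q$ and $\dist(x,\Sigma)<2^{-h}$. Then $x$ is within $2^{-h}$ of the hyperplane $H$ of one of these faces. It therefore lies in a dyadic cube $Q$ bisected by $H$. The level of $Q$ is less than $q$ and is determined by $H$, and $\overline Q$ meets $\overline R$. There are at most $2d\,3^d$ such separators $(Q,H)$, and $\psi_{\Sigma,q}$ is at most the sum of their functions $\psi_\sigma$.

Thus admissible paths have $\cost_{\Sigma,q}\le CM$. The node of a crossing label lies on $\Sigma$, and each class modulo $2^{-q}\Z^d$ has at most $2^d$ points in $\overline R$. By Lemma \ref{lem:count}, the positions and values of the crossing labels of an admissible path can be chosen in at most $C^M$ ways.

\emph{Step 2: splitting the costs.} For a separator $(Q,H)$, let the inner cost count the terms of Eq.~\eqref{eq:psi} with $y_i\in R$ and $h>q$. Let the outer cost count the remaining terms. The inner cost does not depend on the values of the coarse labels.

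A term with $y_i\in R$ and $h\le q$ occurs only for a coarse label and only if $Q\supsetneq R$. In that case $H$ belongs to the grid of level $h$, so the term does not depend on the position of $y_i$ in $R$. Hence the outer cost depends neither on the positions of the points in $R$ nor on the fine labels between two such points.

If $Q\subseteq R$, the outer cost is zero. Otherwise the inner cost is zero, unless $Q\supsetneq R$ and $H$ contains a face of $R$. There are at most $2d$ of these exceptional separators.

\emph{Step 3: factorization.} Whenever $y_i\in R$ is adjacent to a coarse intermediate label, we expand the gradient of that hat function on $R$ in a fixed basis of the gradients of multilinear polynomials. This basis has $2^d-1$ elements. Now fix the following data:
\begin{itemize}
\item which points lie in $R$, and which labels are fine;
\item the crossing labels;
\item the basis element chosen in each expansion;
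\item the inner costs of the exceptional separators.
\end{itemize}
By Step 1, at most $C^M$ choices are needed.

Call the points in $R$, and the fine intermediate labels between two such points, the inner variables. Call all remaining free points and labels the outer variables. We may drop the support conditions on paths, since $\omega$ vanishes when they fail. For fixed data, the two groups of variables then range independently. The weight is a product of two factors. One involves only the inner variables and $a|_R$, and the other only the outer variables and $a|_{D\setminus R}$. By Step 2, the cost constraints factor in the same way. Each choice of data therefore contributes one product, as claimed.

\emph{Step 4: the network.} For $R\ne D$, let $U_R$ be spanned by the constants and by all functions of $a|_R$ obtained from some $\Phi^{\rm tree}$ by freezing the inputs outside $R$. Here we use all the entries in Eq.~\eqref{eq:reduce}. Then $\dim U_R\le C^M$, and $U_R$ consists of continuous polynomials of degree at most $m$. Let $\mathbf g_R$ list a basis of $U_R$. Let $\mathbf g_D$ list the truncated entries themselves, including the constant ones with $j=0$.

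If we freeze all inputs outside a child $R_i$ in a component of $\mathbf g_R$, we obtain an element of $U_{R_i}$. Interpolating in each child in turn shows that this component lies in $U_{R_1}\otimes\cdots\otimes U_{R_{2^d}}$. This defines $W_R$. After padding with zeros, Eq.~\eqref{eq:reduce} with truncated entries has the form \eqref{eq:tree}. Its error is at most $\epsilon$, and its rank is at most $C^M\le(n/\epsilon)^C$. \qed

\paragraph{Proof of Theorem \ref{thm:flat}(i).}
Take an integer $M\asymp J+m\log(2L)$ as in Lemma \ref{lem:trunc}. Now call a label fine if its level exceeds $L$, and coarse otherwise. Cut each path at its two end labels, at its coarse labels, and at each fine label whose two adjacent points lie in different cells. Labels of the last kind have their nodes on $\Sigma_*$. By Lemma \ref{lem:count}, only $C^M$ lists of them, modulo $2^{-L}\Z^d$, contribute to $\Phi^{\rm flat}$.

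The points of a segment between two consecutive cuts lie in one cell $Q$. At a coarse end $\lambda'$ of the segment, we expand $\nabla\phi_{\lambda'}|_Q$ in an $L^2(Q)$-orthonormal basis of the gradients of multilinear polynomials. The coefficients are at most $C2^{d(|\lambda'|-L)/2}$. The cost of the segment does not depend on $\lambda'$, since $\psi_*(\cdot,k)=\psi_*(\cdot,L)$ for $k\le L$.

Fix the cell $Q$, the number $l\le m$ of points, the cost $t\le M$, and the two ends of a segment. Each end is either a basis element or a fine label. Let $Z$ be the integral of the weight over all such segments. It depends only on the input on $Q$. It is the coefficient of $z^t$ in
\[
\int_Q G_z\cdot a\,\big(T_z(I-\Pi_L)T_z^\top a\mathbf 1_Q\big)^{l-1}G_z',
\]
where $T_z$ has the single weight $z^{\psi_*}$, and $G_z,G_z'$ are the two end fields multiplied by their weights. For $|z|=1$ these fields have norm at most $C$. Lemma \ref{lem:weight} gives $|Z|\le(CL)^l$. The limit $J'\to\infty$ is taken as in the proof of Lemma \ref{lem:trunc}, and $Z$ is a continuous homogeneous polynomial of degree $l$.

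Consequently, $\Phi^{\rm flat}$ is a polynomial $\mathcal P$ of degree at most $m$ in the variables $Z/(CL)^l\in[-1,1]$. The number of these variables is $n_1\le nC^M$. We bound the sum of the absolute values of the coefficients of $\mathcal P$ by following the path.
\begin{itemize}
\item The positions and types of the cuts, the costs of the segments, the basis elements, and the list of fine cuts modulo $2^{-L}\Z^d$ can be chosen in at most $C^M$ ways.
\item The first cell can be chosen in $n$ ways. Each end label contributes a factor of at most $C2^{d(J-L)/2}$. This includes a fine end label, whose factor is 1 and for which $J>L$. The total is at most $C2^{dJ}$.
\item Consider an intermediate coarse cut of level $k$. Given the previous cell, there are at most $2^d$ labels and $2^{d(L-k+1)}$ next cells, and the factor is at most $C2^{d(k-L)}$. The sum over $k\le L$ is at most $CL$.
\item At an intermediate fine cut, there are at most $C$ choices of the label and the next cell.
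\end{itemize}
Including the normalization of the variables, the sum is at most some $B\ge1$ with $B\le C^M(CL)^{2m}\le C^M$.

We now use Maurey's argument. Draw $p$ monomials of $\mathcal P$ independently, with probabilities proportional to the absolute values of their coefficients, and form the unbiased empirical average $\tilde{\mathcal P}$. At each point of $[-1,1]^{n_1}$, Hoeffding's inequality bounds the probability of $|\mathcal P-\tilde{\mathcal P}|>\eta/2$ by $2\exp(-p\eta^2/(8B^2))$. Both polynomials are $mB$-Lipschitz in the maximum norm. A union bound over a net of $(CmB/\eta)^{n_1}$ points therefore gives a choice with $\sup|\mathcal P-\tilde{\mathcal P}|\le\eta$ and
\[
p\le Cn_1B^2\eta^{-2}\log(CmB/\eta)\le nC^M.
\]
Every monomial in the variables $Z$ is a product of functions of single inputs. Substituting into Eq.~\eqref{eq:reduce} gives a MIONet with error at most $\epsilon$ and rank at most $nC^M$. Finally, $M\le C\log(1/\epsilon)\log\log n$. \qed

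\paragraph{Proof of Lemma \ref{lem:resistor}.}
All $L^2$ norms and inner products are normalized by the volume of $\Omega$. Let $P$ be the orthogonal projection onto the gradients of the functions $v$ allowed in Eq.~\eqref{eq:res}.

\emph{Step 1: oscillating fields.} Let $\varphi\in C_c^\infty(\Omega)$ satisfy $|\nabla\varphi|\le B$, and let $\zeta\in\R^2\setminus\{0\}$. Then
\begin{align}
|\av{\varphi\cos(\zeta\cdot x)}|+\Big\|P\big(\varphi\cos(\zeta\cdot x)e\big)-\varphi\cos(\zeta\cdot x)\frac{\zeta_1\zeta}{|\zeta|^2}\Big\|&\le\frac{CB}{|\zeta|},\label{eq:wave}\\
|\av{\varphi(\chi-\tfrac12)}|+\norm{P\big(\varphi(\chi-\tfrac12)e\big)}&\le CB\delta.\label{eq:rows}
\end{align}
The bounds on the means follow by integration by parts. For the others, write $\nabla^\perp=(-\partial_2,\partial_1)$ and $\zeta^\perp=(-\zeta_2,\zeta_1)$. If $g$ is Lipschitz with compact support, then $P\nabla g=\nabla g$ and $P\nabla^\perp g=0$. Taking $g=\varphi\sin(\zeta\cdot x)$ and using $e=(\zeta_1\zeta-\zeta_2\zeta^\perp)/|\zeta|^2$ gives Eq.~\eqref{eq:wave}. Taking $g=\varphi\chi_1$, where $\chi_1(x_2)$ is a primitive of $\chi-\frac12$ bounded by $\delta$, gives Eq.~\eqref{eq:rows}.

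\emph{Step 2: expansion of the resistance.} Assume $|\alpha-\beta|\ge\sqrt K$. Below, $o(1)$ tends to zero as $K\to\infty$, uniformly in $\ell,\delta,\alpha,\beta$. Averaging over pixels changes $w$ by at most $CK^2\delta=o(1)$. Up to an error $o(1)$, we may therefore use the coefficient $1+tw$ in Eq.~\eqref{eq:res}.

Put $X=P(we)$. Since $Pe=0$, the minimizer has gradient $-t(I+tPwP)^{-1}X$. The minimum is $1+t\av w-t^2\langle X,(I+tPwP)^{-1}X\rangle$. As $|w|\le1$, we get
\begin{equation}\label{eq:expand}
\res^{-1}=1+t\av w-t^2\norm X^2+t^3\langle X,wX\rangle-t^4\norm{P(wX)}^2+O(t^5)+o(1).
\end{equation}
Let $\Theta=\cos(\xi\cdot x)+\cos(\xi'\cdot x)$. Then $w-\frac12\rho\Theta$ is $\chi-\frac12$ times a bounded smooth function with gradient $O(K^2)$. Also,
\[
\Theta^2=1+\cos((\alpha-\beta)\cdot x)+\cos((\xi+\xi')\cdot x)+\tfrac12\cos(2\xi\cdot x)+\tfrac12\cos(2\xi'\cdot x),
\]
and all frequencies of $\Theta^3$ have size at least $K^2/2$ for large $K$. The directions of $\xi$ and $\xi'$ tend to $e$. Eqs.~\eqref{eq:wave} and \eqref{eq:rows} now give $X=\frac12\rho\Theta e+o(1)$ in $L^2$, and then
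\[
\av w=o(1),\qquad\norm X^2=\tfrac14\av{\rho^2}+o(1),\qquad\langle X,wX\rangle=\tfrac18\av{\rho^3\Theta^3}+o(1)=o(1),
\]
as well as $P(wX)=\frac14P(\rho^2\Theta^2e)+o(1)$.

The sums and differences of the frequencies of any two of the five terms of $\Theta^2$ have size at least $\sqrt K$. By Eq.~\eqref{eq:wave} and $P=P^*=P^2$, the cross terms in $\norm{P(\rho^2\Theta^2e)}^2$ are $o(1)$. Hence
\[
\norm{P(\rho^2\Theta^2e)}^2=\norm{P(\rho^2e)}^2+\av{\rho^4}\Big(\frac\theta2+\frac34\Big)+o(1),\qquad\theta=\frac{(\alpha_1-\beta_1)^2}{|\alpha-\beta|^2}.
\]
Substituting into Eq.~\eqref{eq:expand}, we find
\[
\res^{-1}=\sigma_0-\frac{t^4}{32}\av{\rho^4}\,\theta+O(t^5)+o(1),
\]
where $\sigma_0$ does not depend on $(\alpha,\beta)$, and $\av{\rho^4}>0$ does not depend on $\ell$. Fix $t$ small and then take $K$ large. There is then a constant $c_0\in(0,1)$ such that every resistance with $\theta\ge4/5$ exceeds every resistance with $\theta\le1/5$ by at least $2c_0$.

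\emph{Step 3: the matrix $\Psi$.} Let $\mathcal I$ be the set of integers $k$ with $\sqrt K\le2^k\le K/4$. Let $\pi_k$ and $\pi_k'$ be the uniform probability distributions on the translates of $\{0,\dots,2^k-1\}^2$ by $(2^{k+1},0)$ and by $(0,2^{k+1})$, respectively. Define
\[
\Psi(\alpha,\beta)=\frac1{2K^2|\mathcal I|}\sum_{k\in\mathcal I}(\pi_k-\pi_k')(\alpha-\beta).
\]
For each $\beta$, the translates by $\beta$ of all these supports lie in the range of $\alpha$. Hence $\sum\Psi=0$ and $\sum|\Psi|\le1$. We have $\theta\ge4/5$ on the support of $\pi_k$, and $\theta\le1/5$ on that of $\pi_k'$. Also $|\alpha-\beta|\ge\sqrt K$ on both. Step 2 gives $\langle\Psi,\res\rangle\ge c_0$.

For $\tau\in[-\pi,\pi]^2$, the Fourier transform of $\pi_k-\pi_k'$ is bounded by $C\min\{2^k|\tau|,(2^k|\tau|)^{-1}\}$. The first bound holds because the total mass is zero, and the second is the decay of the Dirichlet kernel. The sum over $k$ is bounded by a constant. Since $\Psi$ is a submatrix of a convolution on $\Z^2$, we obtain $\norm\Psi_{\rm op}\le C/(K^2|\mathcal I|)$. Finally, $|\mathcal I|\ge c\log K$. \qed

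\paragraph{Proof of Lemma \ref{lem:series}.}
By uniqueness, $u$ is the reflected extension of the solution in the channel with insulating walls. Let $\bar u(x_1)$ be its mean over a cross section. Testing with functions of $x_1$ shows that the cross-sectional mean of $a\partial_1u$ is $F+(1/4-x_1)_+$ for a constant $F$. Since $a=1$ outside the blocks,
\begin{equation}\label{eq:ends}
\bar u(1/4)=\frac F4+\frac1{32},\qquad\bar u(x_1)=-F(1-x_1)\ \text{ for }x_1\ge\frac34,\qquad\Lambda(u)=-16F.
\end{equation}

Consider the $i$th block, with resistance $\res_i$, and let $\av\cdot$ be the mean over it. Let $U=x_1+v$ be the rescaled minimizer in Eq.~\eqref{eq:res}. Extended by zero, $v$ is a test function for $u$, so $\av{a\nabla u\cdot\nabla U}=F$.

Let $\mu_i$ be the increase of $\bar u$ along the block, divided by its length. Let $g=\vartheta(x_1)(u-\bar u)$, where $\vartheta$ equals 1 at both ends of the block and decreases linearly to 0 within distance $b$ of them. Up to an additive constant, $u-\mu_ix_1-g$ vanishes at both ends. It is therefore a test function for $U$, and
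\begin{equation}\label{eq:ohm}
F=\mu_i/\res_i+\av{a\nabla U\cdot\nabla g}.
\end{equation}

Within distance $\ell b/4$ of either end, on both sides, we have $a=1$. Since $f$ depends only on $x_1$, the function $u-\bar u$ is harmonic there. It is thus a sum of modes
\[
\big(A_k\exp(\pi kx_1/b)+B_k\exp(-\pi kx_1/b)\big)\cos(\pi kx_2/b),\qquad k\ge1.
\]
Its energy within distance $b$ of the end is therefore at most $C\exp(-c\ell)$ times the energy of $u$ in the channel, and the latter is at most $Cb$. The block has area $b/(2s)$. By Poincar\'e's inequality in $x_2$, we get $\av{|\nabla g|^2}\le Cs\exp(-c\ell)$.

So Eq.~\eqref{eq:ohm} gives $\mu_i=F\res_i+O(\exp(-cN^{1/4}))$. Summing over the blocks and using Eq.~\eqref{eq:ends},
\[
-\frac F2-\frac1{32}=\frac1{2s}\sum_i\mu_i=\frac F{2s}\sum_i\res_i+O\big(\exp(-cN^{1/4})\big).
\]
Solving for $-16F$ proves the lemma. \qed

\paragraph{Proof of Theorem \ref{thm:flat}(ii).}
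Let $\tilde\G$ have rank $p$ and error at most $\epsilon$. By assumption, $\epsilon\ge\exp(-N^{1/5})$.

\emph{The superpolynomial bound.} Let $\mathcal M$ be the matrix with entries $(1+\frac1s\sum_i\res(\alpha^i,\beta^i))^{-1}$. Its rows are indexed by $(\alpha^1,\dots,\alpha^s)$ and its columns by $(\beta^1,\dots,\beta^s)$. Writing the reciprocal as a Laplace integral gives
\[
\langle\Psi^{\otimes s},\mathcal M\rangle=s\int_0^\infty\big(\exp(-\tau)\,\langle\Psi,\exp(-\tau\res)\rangle\big)^s\,d\tau,
\]
where the exponential is taken entrywise. The integrand is nonnegative because $s$ is even. By Lemma \ref{lem:resistor} and $0\le\res\le2$,
\[
-\langle\Psi,\exp(-\tau\res)\rangle\ge c_0\tau-2\tau^2\ge c_0^2/16\qquad\text{for }c_0/8\le\tau\le c_0/4.
\]
Hence $\langle\Psi^{\otimes s},\mathcal M\rangle\ge c_1^s$ with $c_1=c_0^3/256$.

Let $s$ be the largest power of two with $c_1^s\ge514\epsilon$. For small $\epsilon$, we have $s\ge2$ and $c\log(1/\epsilon)\le s\le N^{1/5}$. In the medium of Lemma \ref{lem:series}, the input on each cell is a constant that depends only on the row index or only on the column index. So $\tilde{\mathcal M}=\Lambda(\tilde\G)$ is a matrix of rank at most $p$. For large $N$, its entries differ from those of $\mathcal M$ by at most $257\epsilon\le c_1^s/2$.

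In particular, the $(4K^4)^s$ entries of $\tilde{\mathcal M}$ are bounded by 2. The trace norm of $\tilde{\mathcal M}$ is at most $\sqrt p$ times its Frobenius norm. Therefore
\[
\frac{c_1^s}2\le\langle\Psi^{\otimes s},\tilde{\mathcal M}\rangle\le\norm\Psi_{\rm op}^s\cdot\sqrt p\cdot2(2K^2)^s\le2\sqrt p\,\Big(\frac C{\log K}\Big)^s.
\]
Since $\log K\ge c\log n$, we get $p\ge(c\log n)^{2s}\ge(\log n)^s$ for large $n$.

\emph{The linear bound.} Now let $K$ be a large constant power of two. Group the cells into tiles with $K^2$ cells per side, and rescale so that the tiles are unit cubes. The cells then have side $\delta=K^{-2}$. The original slab $1/4<x_1<3/4$ contains $n'=n/(2K^{2d})$ tiles.

Fix a nonzero $\rho\in C_c^\infty((0,1)^d)$ with $0\le\rho\le1$. For $\alpha\in\{\pm1\}^{n'}$, let $\varphi_\alpha$ be $\alpha_i$ times a copy of $\rho$ on the $i$th tile of the slab, and zero elsewhere. In the rescaled coordinates, put
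\[
w=\big(\chi\varphi_\alpha+(1-\chi)\varphi_\beta\big)\cos(Kx_1).
\]
Let $a$ be given by the cell averages of $1+tw$, which differ from $1+tw$ by $O(1/K)$.

Let $P$ be the orthogonal projection onto $\nabla V$. In the original coordinates, let $u_0$ be the solution for $a=1$, and let $z\in V$ represent $\Lambda$. On the slab, $\nabla u_0=-e/32$ and $\nabla z=16e$. For the coefficient $1+tw$, the solution has gradient $(I+tPw)^{-1}\nabla u_0$. Hence
\[
\Lambda(u)=\frac12+\frac t2\av w-\frac{t^2}2\norm{P(we)}^2+O(t^3)+O(1/K).
\]
Eqs.~\eqref{eq:wave} and \eqref{eq:rows} hold on the rescaled cube with the same proof. They give $\av w=O(1/K)$ and $P(we)=\frac12(\varphi_\alpha+\varphi_\beta)\cos(Kx_1)e+O(1/K)$. Thus
\[
\Lambda(u)=\frac12-\frac{t^2}{16}\Big(\int\rho^2\Big)\Big(1+\frac{\alpha\cdot\beta}{n'}\Big)+O(t^3)+O(1/K).
\]
Choose $t$ small, then $K$ large, and then $\epsilon$ small. An affine function of $\Lambda(\tilde\G)$ is then a matrix of rank at most $p+1$ whose entries are within $1/10$ of $\alpha\cdot\beta/n'$.

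There are $2^{cn'}$ sign vectors that differ pairwise in at least $n'/4$ places. The corresponding rows have maximum norm at most $1.1$. Any two of them are at distance at least $0.3$, as the column $\beta=\alpha$ shows. They lie in a space of dimension at most $p+1$, so comparing volumes gives $2^{cn'}\le9^{p+1}$. Hence $p\ge cn$ for large $n$. \qed

\paragraph{Proof of Corollary \ref{cor:block}.}
We use the second part of Lemma \ref{lem:reduce} and $\norm{\phi_\lambda}_V\le C$. The proofs of the upper bounds give a tree of rank $C^{J+L}$ and a MIONet of rank $nC^{J+m\log(2L)}$. With $J\le L+C\log(1/\epsilon)$, these ranks are at most $(n/\epsilon)^C$ and $n^C(\log n)^{C\log(1/\epsilon)}$, respectively. For constant inputs, each variable $Z$ is a multiple of a power of one $v_i$. So each term of the MIONet contains a single monomial.

For the lower bounds, note that $\norm u_{L^2}\le\norm u_V$. For fixed $f$, a polynomial with $p$ monomials is a MIONet of rank $p$. Theorem \ref{thm:flat}(ii) therefore applies in both cases. \qed

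\end{document}
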